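# Optimal Convergence Rates for Cloud-Enabled Optimization with $(\epsilon,\delta)$-Differentially Private Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a team of agents can solve a constrained convex program through a trusted cloud that keeps their state trajectories $(\epsilon,\delta)$-differentially private. Trajectories are adjacent when their $\ell_p$ distance is at most $B$, with $p\in\{1,2\}$. For fixed small $\delta>0$, the best error at time $k$, over all mechanisms and algorithms, has order $B\epsilon^{-1}\ln(1/\delta)\,(k\ln k)^{-1/p}$. The optimal rate depends on the smoothness of the objectives. With $s$ bounded derivatives, $k\ln k$ becomes $k\ln k\ln s$, and with analytic objectives it becomes the full iterated product $k\ln k\ln\ln k\cdots$. The states themselves attain these rates with probability one. Matching lower bounds hold for two scalar agents with one linear constraint. Neither the Gaussian mechanism nor any $\epsilon$-differentially private mechanism attains them.

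## I. Introduction

Agents that share a resource must coordinate in order to use it well, and the signals they exchange can disclose their behavior. Household power consumption is a standard example. Differential privacy [2], extended to signals by Le Ny and Pappas [3], limits such disclosure by requiring nearby trajectories to produce similarly distributed messages.

Hale and Egerstedt [1] applied this notion to multi-agent optimization with coupling constraints. Each agent reports its state to a trusted cloud, which returns noisy data for a regularized primal-dual iteration. Their setting is unusual in that the protected signal is the very sequence that has to converge. They treat both $\epsilon$- and $(\epsilon,\delta)$-differential privacy, and they regard $\delta$ as a way to lower the noise variance. They derive a privacy-convergence trade-off for their algorithm when $\delta=0$ and note that a similar one holds when $\delta>0$. We ask what $\delta$ is worth when both the mechanism and the algorithm may be chosen freely.

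Other work on private distributed optimization mostly protects objectives or constraints [4], [5]. For trajectory privacy, the best published rates we know come from stochastic approximation. Regularized one-sample methods like that of [1] reach $O(k^{-1/4})$ in the last iterate [6], while averaging or nested loops reach order $k^{-1/2}$ [7], [8]. Separations between $\delta=0$ and $\delta>0$ are known in learning [9], and lower bounds over time are known for private counters [10]. In those problems the data are not chosen by the algorithm being evaluated.

In this paper we show that $\delta$ changes the order of convergence. An agent can inform the others only through its state, and moving its state causes error. With Gaussian noise, or with $\delta=0$, the agents pay in error for every bit they convey. With $\delta>0$, a long message costs no more than a short one, provided there is time to spread it out. The agents then pay for *rounds* of communication, and the number of rounds depends on the smoothness of the objectives. The sum of the $p$th powers of the errors up to time $T$ grows as $\ln\ln T$ for general convex programs and as the iterated logarithm $\ln^*T$ for analytic objectives. In the other two cases it grows at least as $\ln T$.

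Several ingredients have precedents. Signaling through control actions goes back to Witsenhausen [11]. Our decoder is a stability-based release in the sense of [12], [13], modified so that one $\ell_2$ budget covers infinitely many adaptive uses. Cutting planes with rounded normals come from the communication complexity of optimization [14]–[16]. The lower bound builds on pointer chasing [17] and on the round lower bounds for low-dimensional linear programming in [18], [19]. The new difficulty is that our protocols have no rounds to count: the cloud sees exact real-valued states at every step and remembers them. We must extract the rounds from the privacy guarantee, without letting $\delta$ accumulate over their unbounded number.

Section II describes the programs and the architecture, and Section III develops the privacy mechanism. Section IV proves the convergence rates. Section V proves that they are optimal and compares them with the Gaussian and pure cases, and Section VI concludes.

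## II. Optimization Problem Formulation

We first specify three classes of programs and then describe the protocols that may be used to solve them.

### A. Problem Overview

Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^{n_i}$, and $n=\sum_i n_i$. The team seeks to

$$\text{minimize } f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to } g(x)\le0,\quad x\in X=\prod_{i=1}^N X_i .$$

**Assumption 1.** Each $X_i\subseteq[-1,1]^{n_i}$ is compact and convex. On $X_i$, the first coordinate $x_{i,1}$ ranges over an interval of length at least $2\beta$, where $\beta\in(0,1]$. △

**Assumption 2.** The functions $f_i$ on $[-1,1]^{n_i}$ and $g_1,\dots,g_m$ on $[-1,1]^n$ are convex and 1-Lipschitz in the Euclidean norm. Also $f_i(0)=0$, and the program is feasible. △

After normalization, these assumptions cover every program in [1] in which no $X_i$ is a single point. We consider the following classes.

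- $\mathcal C$ contains all programs satisfying Assumptions 1 and 2.
- $\mathcal C_s$, for an integer $s\ge2$, contains those in which $X_i=[-1,1]^{n_i}$ and $f_i$ is $C^s$, with all partial derivatives of orders $1,\dots,s$ bounded by 1.
- $\mathcal A_K$, for $K\ge2$, contains those in which $X_i=[-1,1]^{n_i}$ and $f_i$ extends holomorphically to the polydisc of radius 2, with modulus at most $K$.

With $f^*$ the optimal value, the error of a point $x\in X$ is

$$\mathcal E(x)=\max\{0,\ f(x)-f^*,\ g_1(x),\dots,g_m(x)\}.$$

It satisfies

$$|\mathcal E(x)-\mathcal E(x')|\le\sum_i\|x_i-x_i'\|_2. \tag{1}$$

The cumulative error is $R(T)=\sum_{k=1}^T\mathcal E(x(k))^p$, where $p$ is the exponent of the adjacency relation below.

### B. Communications

At time $k=1,2,\dots$, agent $i$ chooses $x_i(k)\in X_i$ as a function of $f_i$, $X_i$, and the earlier messages $y(1{:}k-1)$. The cloud observes $x(k)$ exactly. It then broadcasts $y(k)$, drawn from a distribution that depends on $g$, $x(1{:}k)$, and $y(1{:}k-1)$. There is no other communication.

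A *protocol* is a measurable choice of these rules, with the cloud's rule defined for all inputs in $[-1,1]^n$. It may depend on the class, the dimensions, $\beta$, and the privacy parameters. Messages take values in any standard Borel space. The agents may use random seeds that are independent of the program and of the cloud's noise. The algorithm of [1] is such a protocol.

## III. Private Optimization

This section defines privacy in feedback and states the problem. It then builds a private channel from the agents to the cloud's output.

### A. Differential Privacy in Feedback

A *policy* $u$ assigns an input $u_k(y(1{:}k-1))\in[-1,1]^n$ to each message history. Let $\mathbb P_u$ be the law of $y=(y(k))_{k\ge1}$ when the cloud is fed these inputs. The distance between two policies is $\sup_y\|u(y)-u'(y)\|_p$, where the norm is taken over all times and coordinates.

**Definition 1.** A protocol is $(\epsilon,\delta)$-*private* if, for every $g$, all policies $u,u'$ at distance at most $B$, and all events $S$,

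$$\mathbb P_u(S)\le e^\epsilon\,\mathbb P_{u'}(S)+\delta. \tag{2}$$

◊

Policies that ignore $y$ give the definition in [1], applied to all messages jointly. Definition 1 is its adaptive version [20], [21], and adaptivity is needed in a feedback loop. Otherwise the cloud could announce a random element of a large finite set of states, and publish everything if the next input equals it.

**Assumption 3.** We have $p\in\{1,2\}$, $B>0$, $0<\epsilon\le1$, and $0<\delta\le\epsilon^2/25$. △

This includes the values $\epsilon=\ln2$ and $\delta=0.01$ used in [1]. Throughout, we write

$$L=\ln(1/\delta)>3.2,\qquad \Gamma=BL/\epsilon>3B .$$

**Lemma 1.** In an $(\epsilon,\delta)$-private protocol, policies at distance at most $\Gamma/4$ satisfy $\mathbb P_u(S)\le\delta^{-1/2}\,\mathbb P_{u'}(S)+1/5$.

*Proof:* Interpolate linearly between the policies in $h=\lfloor L/(2\epsilon)\rfloor\ge L/(4\epsilon)$ steps and apply (2) at each step. The resulting factor is $e^{h\epsilon}\le\delta^{-1/2}$. The additive term is $\delta(e^{h\epsilon}-1)/(e^\epsilon-1)\le\sqrt\delta/\epsilon\le1/5$. ■

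### B. Problem Statement

**Problem 1.** For each of $\mathcal C$, $\mathcal C_s$, and $\mathcal A_K$, find the fastest decay of $\mathcal E(x(k))$ that an $(\epsilon,\delta)$-private protocol can guarantee. ◊

To state the answer, define $\Lambda(t)=t$ for $1\le t\le e$ and $\Lambda(t)=t\,\Lambda(\ln t)$ for $t>e$. Thus $\Lambda(t)=t\ln t\ln\ln t\cdots$, where the product continues as long as its factors exceed 1. Put $\ln^*T=\int_1^T dt/\Lambda(t)$. Then $\ln^*(e^T)=\ln^*T+1$, so this function is within 1 of the usual iterated logarithm.

We will show that the optimal rate is $\Gamma\,\omega(k)^{1/p}$, with $\omega$ as in Table I.

**Table I.** Rate functions $\omega$ and their primitives $H$.

| Class | $\omega(k)$ | $H(T)$ |
|---|---|---|
| $\mathcal C$ | $1/(k\ln k)$ | $\ln\ln T$ |
| $\mathcal C_s$ | $1/(k\ln k\,\ln s)$ | $\ln\ln T/\ln s$ |
| $\mathcal A_K$ | $1/\Lambda(k)$ | $\ln^*T$ |

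Each $\omega$ is decreasing and satisfies

$$t\,\omega(t)\to0,\qquad t^{3/2}\omega(t)\to\infty,\qquad \omega(t/2)\le4\omega(t)\ \text{ for large }t. \tag{3}$$

For the last row, the recursion shows inductively that $\Lambda(t)/t^2$ is non-increasing. It also gives $t\ln t\le\Lambda(t)\le t\ln^2t$ for $t>e$.

### C. A Privacy-Preserving Decoder

Set $\rho=12\Gamma$ and $\sigma=2B\sqrt L/\epsilon$. A *code* is a finite set of vectors whose pairwise $\ell_p$ distances are at least $3\rho$.

**Mechanism 1.** Given a code and an input $z$, let $d$ be the $\ell_p$ distance from $z$ to the code.

1. Draw $V=d+\sigma Z$ with $Z\sim\mathcal N(0,1)$. Set $a=\rho-B$ if $V\le\rho/2$, and $a=B$ otherwise.
2. Set $\alpha=\frac\pi2\min\{1,(d-a)_+/B\}$. Output the nearest codeword with probability $\cos^2\alpha$, and output $\perp$ otherwise. ◊

If $d\le B$, the nearest codeword is output with certainty. If $d\ge\rho$, the output is always $\perp$.

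**Theorem 1.** Run Mechanism 1 with fresh randomness on a fixed infinite sequence of codes. Let $z_j$ and $z_j'$ be two choices of the $j$th input, each a function of the earlier outputs. Suppose that $\Delta_j=\|z_j-z_j'\|_p$ satisfies $\sum_j\Delta_j^2\le B^2$ along every output sequence. Then the two laws of the output sequence satisfy (2).

*Proof:* It suffices to treat finitely many uses, since cylinder events approximate any event under both laws. Append the variables $V_j$ to the outputs, and call the two laws $P$ and $P'$. Let $P''$ be the law obtained by using $z_j$ in step 1 and $z_j'$ in step 2.

We first compare $P$ with $P''$. Fix a history and drop the index $j$, so that $|d-d'|\le\Delta\le B$. If both $d$ and $d'$ are less than $\rho$, the two nearest codewords are less than $3\rho$ apart and therefore coincide. Otherwise one of the inputs always gives $\perp$. In either case, given $V$, the Hellinger affinity of the two output laws is

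$$\cos(\alpha-\alpha')\ge1-\frac{\pi^2\Delta^2}{8B^2}.$$

Moreover, $\alpha\ne\alpha'$ requires either $V\le\rho/2$ and $d>\rho-2B$, or $V>\rho/2$ and $d<3B$. Both cases imply $|\sigma Z|>5\Gamma$, which has probability at most $e^{-25L/8}\le\delta^3$. The affinity of one complete use is therefore at least $1-\kappa\Delta^2$, where $\kappa=\pi^2\delta^3/(8B^2)$.

After a history with remaining budget $b=B^2-\sum_{l<j}\Delta_l^2$, the affinity of all remaining uses is at least $1-\kappa b$. This follows by backward induction from

$$(1-\kappa\Delta_j^2)\bigl(1-\kappa(b-\Delta_j^2)\bigr)\ge1-\kappa b .$$

Hence the total variation distance between $P$ and $P''$ is at most $\sqrt{2\kappa B^2}=\frac\pi2\delta^{3/2}\le\delta/2$.

We next compare $P''$ with $P'$. Under $P''$, their log-likelihood ratio is $\sum_j(\mu_jZ_j+\mu_j^2/2)$. Here $\mu_j=(d_j-d_j')/\sigma$ is predictable and $\sum_j\mu_j^2\le\epsilon^2/(4L)$. The ratio exceeds $\epsilon$ only if $\sum_j\mu_jZ_j>0.96\,\epsilon$. By the Gaussian martingale tail bound, this has probability at most $e^{-1.8L}\le\delta/2$. Therefore

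$$P(S)\le P''(S)+\delta/2\le e^\epsilon P'(S)+\delta. \qquad ■$$

### D. Signaling Through States

Call the pair of times $(2t-1,2t)$ *slot* $t$. Fix a row of Table I and an integer $q\ge1$. Put $w=q\omega$ and define $t_j$ by $qH(t_j)=j$. *Block* $j$ consists of the slots with $t_j\le t<t_{j+1}$. Since $\int_{t_j}^{t_{j+1}}w=1$ and $tw(t)\to0$, we have

$$t_{j+1}/t_j\to\infty,\qquad \sum_{t\in\text{block }j}w(t)\to1. \tag{4}$$

From each slot the cloud extracts $z_i(t)=\frac12\bigl(x_{i,1}(2t)-x_{i,1}(2t-1)\bigr)$. At the end of each block it applies Mechanism 1 to the vector of these numbers.

**Lemma 2.** There are codes for all sufficiently late blocks with the following properties.

1. In block $j$, each agent can deliver any $\lfloor t_j\rfloor$ bits to the decoder's output with certainty. In slot $t$ it stays within $576\sqrt{n_i}\,\Gamma w(t)^{1/p}/\beta$ of any chosen point of $X_i$, called its *anchor*.
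2. A cloud that speaks only at the ends of blocks, and computes its messages from $g$ and the decoder outputs, is $(\epsilon,\delta)$-private.

*Proof:* Consider sign patterns on block $j$, giving slot $t$ the weight $w(t)$. For large $j$, the total weight lies in $[1/2,2]$ by (4). A uniformly random pattern thus disagrees with a fixed one on a set of expected weight at least $1/4$. By Hoeffding's inequality, this weight is below $1/8$ with probability at most

$$\exp\bigl(-1/(64\,w(t_j))\bigr)\le2^{-t_j}.$$

Greedy selection gives at least $2^{t_j}$ patterns that pairwise disagree on weight at least $1/8$. Give them amplitudes $12\rho\,w(t)^{1/p}$. Their $\ell_p$ distances are then at least $24\rho\cdot8^{-1/p}\ge3\rho$. The code for the block is the product of $N$ copies of this set.

To produce a value $z_i(t)$ with $|z_i(t)|\le\beta/2$, agent $i$ picks a point of $X_i$ whose first coordinate differs from the anchor's by at least $\beta$. It moves from the anchor toward that point until the first coordinate has changed by $2|z_i(t)|$. It plays the resulting point and the anchor, in the order that gives the correct sign. The displacement is at most $4\sqrt{n_i}\,|z_i(t)|/\beta$. The decoder receives an exact codeword, which proves the first claim.

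The map from states to the $z_i(t)$ is linear and does not increase the $\ell_p$ norm. Two policies at distance at most $B$ therefore give $(\sum_j\Delta_j^2)^{1/2}\le(\sum_j\Delta_j^p)^{1/p}\le B$. The cloud is silent within blocks, so each block's input is a function of earlier decoder outputs. Theorem 1 and post-processing give the second claim. ■

## IV. Convergence of Private Optimization

Each block contributes $O(\Gamma^p)$ to the cumulative error, however many bits it carries. We now use few blocks to compute anchors whose own error is negligible.

### A. Optimizing with Finite Messages

The following lemma is a version of the rounded cutting-plane method [14]–[16].

**Lemma 3.** There are constants $C_1$ and $Q\ge2$, depending only on $n$, such that for each $\eta\in(0,1/2)$ there is a deterministic procedure with the following properties. It has at most $C_1\ln(1/\eta)$ steps. In each step, every agent and the cloud name a symbol determined by their own data and the earlier symbols, and the joint symbol takes at most $Q$ values. For every program in $\mathcal C$, the symbols determine a point $\bar x$ whose projection onto $X$ satisfies $\mathcal E(\Pi_X\bar x)\le3N\eta$.

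*Proof:* Work with points $(x,\zeta)\in\mathbb R^D$, where $D=n+N$. Let $Y_0$ be the set on which $x$ is within $\eta$ of $\{x'\in[-1,1]^n:g(x')\le0\}$. For $i\ge1$, let $Y_i$ be the set on which $(x_i,\zeta_i)$ is within $\eta$ of the epigraph of $f_i$ over $X_i$. Each party knows its own set. For a solution $\hat x$, all these closed convex sets contain the ball $\mathcal B$ of radius $\eta$ about $(\hat x,(f_i(\hat x_i))_i)$.

We use the shallow-cut lemma [22, Ch. 3]: for a unit vector $a$, the set $\{v:\|v\|_2\le1,\ a^Tv\le1/(2D)\}$ lies in an ellipsoid whose volume is at most $\kappa_D<1$ times that of the unit ball.

Start from the ball of radius $\sqrt{2n}+1$ about the origin, which contains $\mathcal B$. Write the current ellipsoid as $\{o+Mv:\|v\|_2\le1\}$. Party $i$ says "inside" if $o\in Y_i$. Otherwise it finds a unit vector $a$ such that $a^Tv\le0$ whenever $o+Mv\in Y_i$, and names the nearest vector $\hat a$ in a fixed $1/(2D)$-net of the unit sphere. The cut $\hat a^Tv\le1/(2D)$ retains every point of $Y_i$ in the ellipsoid.

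If some party names a vector, apply the first such cut. If all say "inside", record $o$ and cut off the points at which $\sum_i\zeta_i$ exceeds its value at $o$. In both cases the next ellipsoid has volume at most $\kappa_D$ times that of the current one.

After $C_1\ln(1/\eta)$ steps the volume is less than that of $\mathcal B$. Only the second kind of cut can remove a point of $\mathcal B$. Hence the recorded center $(\bar x,\bar\zeta)$ with least $\sum_i\bar\zeta_i$ satisfies $\sum_i\bar\zeta_i\le f^*+\sqrt N\eta$. Membership in the sets $Y_i$ gives $f_i(\Pi_{X_i}\bar x_i)\le\bar\zeta_i+2\eta$ and $g_l(\Pi_X\bar x)\le(1+\sqrt N)\eta$ for every $l$. ■

### B. Main Convergence Result

Both algorithms below start at a sufficiently late block, from arbitrary anchors. The output $\perp$ never occurs when the agents follow them. If it occurs on other inputs, the cloud stays silent thereafter.

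**Algorithm 1** (for $\mathcal C$). Take $q=\lceil50C_1\ln Q\rceil$ and group the blocks into epochs of $q$ blocks. Since $t_{j+q}=t_j^e$, an epoch covers the slots in an interval $[\bar t,\bar t^{\,e})$. In it, run Lemma 3 afresh with $\eta=\bar t^{\,-24}$, advancing $h=\lfloor\ln\bar t/(2\ln Q)\rfloor$ steps per block as follows.

1. Each agent sends the table of symbols it would name along every possible history of the next $h$ steps.
2. The cloud executes these steps and announces the joint symbols.

At the end of the epoch, agent $i$ adopts the anchor $\Pi_{X_i}\bar x_i$. ◊

**Algorithm 2** (for $\mathcal C_s$ with $s>9n^2$, and for $\mathcal A_K$). Take $q=4$ for $\mathcal C_s$ and $q=3$ for $\mathcal A_K$. In block $j$, put $\eta=t_{j+2}^{-3}/(2N)$. Agent $i$ sends the index of a continuous function uniformly within $\eta$ of $f_i$, chosen from a fixed net for the class. The cloud announces a minimizer of the sum of these functions over the feasible set. This point is the anchor for block $j+1$. ◊

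**Theorem 2.** Under Assumption 3, each class in Table I has an $(\epsilon,\delta)$-private protocol such that, for every program in the class and with probability one,

$$\mathcal E(x(k))\le\frac C\beta\,\Gamma\,\omega(k)^{1/p}\qquad\text{for all }k\ge k_0 .$$

Here $C$ depends only on $n$, and $k_0$ does not depend on the program.

*Proof:* Privacy follows from Lemma 2. We check that, for large $j$, the messages fit in $\lfloor t_j\rfloor$ bits and the anchor used in slot $t$ has error at most $t^{-3}$.

In Algorithm 1, a table has at most $Q^h\le\sqrt{\bar t}$ entries of bounded length, so it fits. An epoch has room for $qh\ge24C_1\ln\bar t$ steps, so the procedure finishes. Its result is used in slots $t<\bar t^{\,e^2}$. Since $3e^2<24$, its error is at most $3N\bar t^{\,-24}\le t^{-3}$.

In Algorithm 2, the anchor for block $j+1$ has error at most $2N\eta=t_{j+2}^{-3}\le t^{-3}$. The objectives of $\mathcal C_s$ have uniform $\eta$-nets whose indices need $O(\eta^{-n/s})$ bits [23]. Here $t_{j+2}=t_j^{\sqrt s}$, so the message length is $O(t_j^{3n/\sqrt s})=o(t_j)$.

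For $\mathcal A_K$, truncating the Taylor series and rounding its coefficients gives indices of $O(\ln^{n+1}(1/\eta))$ bits. Here $t_{j+3}=e^{t_j}$, so the length is $O(t_{j-1}^{n+1})$. This is $o(t_j)$, because $\ln t_j/\ln t_{j-1}=t_{j-3}/t_{j-4}\to\infty$ by (4).

With $t=\lceil k/2\rceil$, Lemma 2 and (1) now give

$$\mathcal E(x(k))\le t^{-3}+576\,n\,\Gamma\,(q\,\omega(t))^{1/p}/\beta,$$

and (3) yields the claim. For $\mathcal C_s$ with $s\le9n^2$, use Algorithm 1 and absorb $\ln s$ into $C$. ■

Suppose that $f$ is strongly convex and Slater's condition holds. Then the Lagrangian at an optimal multiplier gives $\|x-\hat x\|_2^2=O(\mathcal E(x))$ on $X$, so the anchors are within $O(k^{-3/2})$ of the solution $\hat x$. By (3), the distance $\|x(k)-\hat x\|_2$ eventually obeys the bound of Theorem 2 as well.

## V. Optimality of the Convergence Rates

We construct programs in which two accurate agents must have nearly equal states. While the error is small, one agent's input can then be replaced by a copy of the other's, and privacy limits the effect of this replacement. We use this to show that each necessary round of communication costs order $\Gamma^p$.

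### A. A Family of Two-Agent Programs

Let $X_1=X_2=[-1,1]$, $g(x)=x_1-x_2$, $f_i(0)=0$, and

$$f_1'(x)=x-3-\Psi_1(x),\qquad f_2'(x)=x+3-\Psi_2(x),\qquad |\Psi_i|,\ |\Psi_i'|\le\tfrac12. \tag{5}$$

These programs are strongly convex and satisfy the assumptions of [1]. Dividing $f_1$, $f_2$, and $g$ by 5 puts them in $\mathcal C$. We omit this division, which changes only absolute constants. Let $\operatorname{med}_i(t)$ be the lower median of $x_i(1),\dots,x_i(t)$.

**Lemma 4.** The solution of (5) is $(\xi,\xi)$, where $\xi$ is the unique root of $2\xi=\Psi_1(\xi)+\Psi_2(\xi)$. Moreover:

1. $\mathcal E(x)\ge|x_1-x_2|$ for all $x\in X$.
2. If $R(t)\le\sqrt t/2$, then $|\operatorname{med}_i(t)-\xi|\le4t^{-1/8}$ for $i=1,2$.

*Proof:* The function $F=f_1+f_2$ of one variable has $F''\ge1$ and is minimized at $\xi$. Since $f_1'\le-1$, every $x$ with $x_1\le x_2$ has $f(x)\ge F(x_2)+|x_1-x_2|$. This identifies the solution and proves the first claim for $x_1\le x_2$. For $x_1>x_2$, use $\mathcal E\ge g$.

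Next,

$$\tfrac12(x_i-\xi)^2\le F(x_i)-f^*\le f(x)-f^*+5|x_1-x_2|\le6\,\mathcal E(x).$$

At least half of the states are as far from $\xi$ as their median is. Thus $R(t)\ge\frac t2\bigl((\operatorname{med}_i(t)-\xi)^2/12\bigr)^p$, and the second claim follows from $p\le2$. ■

### B. Rounding and Muting

Let $f_i$ depend on a parameter $\theta_i$ with law $\nu_i$, where $\theta_1$ and $\theta_2$ are independent. Fix an $(\epsilon,\delta)$-private protocol. All bounds below are uniform over protocols, so we may condition on the agents' seeds and take their rules to be deterministic. The states, and everything defined from them, are then functions of $(\theta,y)$. We keep these functions fixed when we alter what the cloud is fed. For an agent $i$, we write $i'$ for the other agent.

Round $x_i(k)$ to a point $\tilde x_i(k)$ of a fixed grid in $[-1,1]$ that has $O(1+k^2/B)$ points and error at most $B/(16k^2)$. The total rounding error has $\ell_p$ norm at most $B/4$. The number $M_t$ of possible sequences $\tilde x_i(1{:}t)$ is at most $e^{t^2}$ once $t$ is large in terms of $B$.

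Let $\mathbb P$ be the true law of $(\theta,y)$, and let $\tilde{\mathbb P}$ be its law when the cloud is fed $\tilde x$. Applying (2) for each $\theta$ and averaging gives

$$\tilde{\mathbb P}(S)\ge\tfrac25\quad\Longrightarrow\quad\mathbb P(S)\ge\tfrac18. \tag{6}$$

Call a time interval *cheap* if the sum of $\mathcal E(x(k))^p$ over it is at most $(\Gamma/8)^p$. To *mute agent $i$ after time $\tau$* is to feed the cloud $\tilde x(k)$ for $k\le\tau$ and $(\tilde x_{i'}(k),\tilde x_{i'}(k))$ for $k>\tau$.

**Lemma 5.** Fix $\theta$ and a stopping time $\tau$ of $y$. Let $\mathbb Q_\theta$ be the law of $y$ when one agent is muted after $\tau$. Suppose that $S=\bigcup_tS_t$, where $S_t$ is determined by $y(1{:}t)$ and implies that $\tau\le t$ and $(\tau,t]$ is cheap. Then

$$\tilde{\mathbb P}_\theta(S)\le\delta^{-1/2}\,\mathbb Q_\theta(S)+1/5 .$$

*Proof:* Define a third policy. It follows the muted policy as long as its accumulated $\ell_p$ distance from $\tilde x$, including the current step, is at most $\Gamma/4$. From then on it follows $\tilde x$. Lemma 1 compares this policy with $\tilde x$.

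By Lemma 4, on a cheap interval the $\ell_p$ norm of $\tilde x_1-\tilde x_2$ is at most $\Gamma/8+B/4\le\Gamma/4$. On $S_t$, the third policy therefore agrees with the muted one through time $t$. The two assign the same probability to each event $S_t\setminus\bigcup_{t'<t}S_{t'}$, and hence to $S$. ■

### C. Objectives That Require Many Rounds

Fix $s\ge2$. Let $1/r_0$ be an integer that is large in terms of $s$, $\delta$, and $B$, and define

$$\lambda_j=r_j^{-s},\qquad T_j=\lambda_j^{24},\qquad b_j=\lambda_j^{75},\qquad r_{j+1}=\lambda_j^{-76}.$$

In particular, we require $\lambda_0\ge960\,\delta^{-1/2}$ and $M_t\le e^{t^2}$ for $t\ge T_0$.

We build an infinite tree of intervals. A node $v$ of depth $j$ has center $c_v$ and radius $r_j$, and the root has center 0. The $b_j$ children of $v$ divide $[c_v-r_j^s,\,c_v+r_j^s]$ into equal parts. There are at most $1/r_j\le\lambda_j$ nodes of depth $j$.

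Each node $v$ independently points to a uniformly random child $\theta(v)$. Agent 1 *owns* the nodes of even depth and agent 2 those of odd depth. The parameter $\theta_i$ lists the pointers of agent $i$'s nodes. Following pointers from the root gives a path $v_0,v_1,\dots$.

Let $\chi$ be a smooth function supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Define

$$\Psi_i(x)=\sum_j\ \sum_{\substack{v\text{ of depth }j\\ \text{owned by }i}}2\,(c_{\theta(v)}-c_v)\,\chi\!\left(\frac{x-c_v}{r_j}\right).$$

The terms of depth $j$ have non-overlapping supports, and their derivatives of orders $0,\dots,s-1$ are $O_s(r_j)$. For small $r_0$, these derivatives of $\Psi_i$ are therefore continuous and bounded by $1/2$. The normalized program thus lies in $\mathcal C_s$.

At the point $\lim_j c_{v_j}$, only nodes on the path contribute, each with $\chi=1$. The sum $\Psi_1+\Psi_2$ telescopes there to $2\lim_jc_{v_j}$. By Lemma 4, $\xi=\lim_jc_{v_j}$, and so $\xi$ lies in every interval of the path.

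We next track what the rounded states reveal. Let $A_i(t)$ be the set of values of agent $i$'s parameter that would produce the observed $\tilde x_i(1{:}t)$ in response to $y(1{:}t-1)$. A node $v$ of depth $j$ owned by $i$ is *exposed at time $t$* if $\nu_i(A_i(t))>0$ and the law $\nu_i(\cdot\mid A_i(t))$ gives the true pointer $\theta(v)$ probability greater than $8/b_j$. This condition depends only on $\theta_i$ and $y(1{:}t-1)$. Let $\tau_v\in\{1,2,\dots,\infty\}$ be the first time at which $v$ is exposed, and put $\tau_j=\tau_{v_j}$.

For the same $v$, let $\mathcal N_v$ be the set of children whose intervals come within $4T_j^{-1/8}=4\lambda_j^{-3}$ of $\operatorname{med}_{i'}(T_j)$. This set depends only on $\theta_{i'}$ and $y(1{:}T_j-1)$, and $|\mathcal N_v|\le5b_j/\lambda_j^2$.

**Lemma 6.** With $\tilde{\mathbb P}$-probability at least $9/10$, none of the following occurs for any $j\ge0$:

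- (a) $\tau_{j+1}\le\min\{\tau_j,T_j\}$;
- (b) $\tau_j>T_j$ and $v_{j+1}\in\mathcal N_{v_j}$;
- (c) more than $\lambda_j^{73}$ nodes $v$ of depth $j+1$ have $\tau_v\le T_j$.

*Proof:* Let $\mathcal F_t^i$ be generated by $\theta_{i'}$, $\tilde x_i(1{:}t)$, and $y(1{:}t)$. Given $\theta_{i'}$, the joint law of $\theta_i$, the rounded sequence $a=\tilde x_i(1{:}t)$, and $y(1{:}t)$ is

$$\mathbf 1\{\theta_i\in A(a,y)\}\ \nu_i(d\theta_i)\ P^a(dy). \tag{7}$$

Here $A(a,y)$ is the set of parameters that answer $y$ with $a$. The measure $P^a$ is the law of the messages when agent $i$'s input is the fixed sequence $a$. It follows that $\theta_i$ has law $\nu_i(\cdot\mid A_i(t))$ given $\mathcal F_t^i$, and that $\tilde{\mathbb E}[1/\nu_i(A_i(t))]\le M_t$. In particular, for each child $v'$ of a depth-$j$ node $v$ owned by $i$,

$$\tilde{\mathbb P}\bigl(\theta(v)=v',\ v\text{ is not exposed at }t\ \big|\ \mathcal F_t^i\bigr)\le8/b_j. \tag{8}$$

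Write the conditional law of $\theta(v)$ as $\gamma(v')/b_j$. Its relative entropy with respect to the uniform law is $b_j^{-1}\sum_{v'}(\gamma\ln\gamma-\gamma+1)$. Every summand is non-negative, and it is at least $\gamma$ when $\gamma>8$. This relative entropy therefore bounds the conditional probability that $v$ is exposed at $t$.

Because $\nu_i$ is a product measure, these relative entropies sum over $v$ to at most $\ln(1/\nu_i(A_i(t)))$. Jensen's inequality gives, for $t\le T_j$,

$$\tilde{\mathbb E}\,\#\{\text{nodes of agent }i\text{ exposed at }t\}\le\ln M_t\le T_j^2. \tag{9}$$

Now let $i$ own depth $j$. In case (a), there are a time $t\le T_j$ and a node $v$ of depth $j$ such that $v$ is not exposed at $t-1$ while the child $\theta(v)$ is exposed at $t$. The set of children exposed at $t$ is $\mathcal F_{t-1}^i$-measurable. By (8) and (9), case (a) has probability at most $8T_j^3/b_j\le8/\lambda_j$.

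By (8) at time $T_j$ and a union bound over $v$, case (b) has probability at most $40/\lambda_j$. By (9) and Markov's inequality, case (c) has probability at most $T_j^3/\lambda_j^{73}=1/\lambda_j$. Finally, $49\sum_j1/\lambda_j\le98/\lambda_0\le1/10$. ■

Lemma 6 forces an accurate protocol to expose the path in order. The next lemma shows that this progress is seldom cheap.

For $v$ of depth $j$ owned by $i$, and $t\le T_j$, let $\mathcal L_v(t)$ consist of the children $v'$ with $\tau_{v'}\le t$, keeping only the first $\lambda_j^{73}$ in order of exposure and then position. When $t=T_j$, add the set $\mathcal N_v$. These lists increase with $t$, depend only on $\theta_{i'}$ and $y(1{:}t-1)$, and have size at most $6b_j/\lambda_j^2$. For $j\ge1$, let $S^j$ be the event that, for some $t\le T_j$,

$$\tau_{j-1}\le t,\qquad\tau_{j-1}<\tau_j,\qquad(\tau_{j-1},t]\text{ is cheap},\qquad v_{j+1}\in\mathcal L_{v_j}(t). \tag{10}$$

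**Lemma 7.** For every $j\ge1$, $\tilde{\mathbb P}(S^j)\le1/4$.

*Proof:* Fix a node $v$ of depth $j$, with owner $i$ and parent $u$. Let $\mathbb Q^v$ be the law of $(\theta,y)$ when agent $i$ is muted after $\tau_u$. Define

$$U_v=\{\tau_u\le T_j,\ \ v\text{ is not exposed at }\tau_u,\ \ \theta(v)\in\mathcal L_v(T_j)\}.$$

Agent $i'$ owns $u$, so $\tau_u$ is a stopping time of $(\mathcal F_t^i)$. Through that time, $\mathbb Q^v$ agrees with $\tilde{\mathbb P}$. Afterwards the cloud's new inputs depend only on $\theta_{i'}$ and $y$. Given $\mathcal F^i_{\tau_u}$, the list $\mathcal L_v(T_j)$ is therefore independent of $\theta_i$. By (8),

$$\mathbb Q^v(U_v)\le\frac8{b_j}\cdot\frac{6b_j}{\lambda_j^2}=\frac{48}{\lambda_j^2}.$$

For fixed $\theta$, condition (10) is determined by $y(1{:}t)$, and $S^j\subseteq U_{v_j}$. Lemma 5 with $\tau=\tau_{j-1}$ gives

$$\tilde{\mathbb P}_\theta(S^j)\le\frac15+\delta^{-1/2}\sum_{v\text{ of depth }j}\mathbb Q^v_\theta(U_v).$$

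Averaging over $\theta$ bounds $\tilde{\mathbb P}(S^j)$ by $1/5+48\,\delta^{-1/2}/\lambda_j\le1/4$. ■

### D. Main Lower Bound

**Theorem 3.** Let Assumption 3 hold, and let $N=2$ and $n_1=n_2=m=1$. For each class in Table I, there are a distribution on its programs and a time $T_*$ such that every $(\epsilon,\delta)$-private protocol satisfies

$$\mathbb P\bigl(R(T)\ge c\,\Gamma^pH(T)\bigr)\ge\tfrac18\qquad\text{for all }T\ge T_* .$$

Here $c>0$ is an absolute constant. Consequently, every such protocol has a fixed program on which, with probability at least $1/8$,

$$\limsup_{k\to\infty}\frac{\mathcal E(x(k))}{\Gamma\,\omega(k)^{1/p}}\ge c^{1/p}.$$

*Proof:* We begin with $\mathcal C_s$ and the distribution of Section V-C. Let $J$ be the largest index with $T_J\le T$, and put $J_0=\lfloor J/2\rfloor$. By Lemma 7 and Markov's inequality, with probability at least $1/2$, at most half of the events $S^j$ with $J_0<j\le J$ occur. So with $\tilde{\mathbb P}$-probability at least $2/5$, at least $J/4$ of these events fail and the conclusion of Lemma 6 holds. We show that in this case

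$$R(T)\ge\min\Bigl\{\tfrac12\sqrt{T_{J_0}},\ \tfrac J8(\Gamma/8)^p\Bigr\}. \tag{11}$$

Suppose that $R(T)\le\frac12\sqrt{T_{J_0}}$. For $J_0\le j\le J$, Lemma 4 gives $v_{j+1}\in\mathcal N_{v_j}$. The absence of (b) gives $\tau_j\le T_j$, and the absence of (a) then gives $\tau_j<\tau_{j+1}$.

For $J_0<j\le J$, take $t=\min\{\tau_{j+1},T_j\}$. We have $v_{j+1}\in\mathcal L_{v_j}(t)$, through $\mathcal N_{v_j}$ if $t=T_j$ and through the absence of (c) otherwise. Thus every condition in (10) holds except possibly cheapness. Whenever $S^j$ fails, the interval $(\tau_{j-1},\min\{\tau_{j+1},T_j\}]$ is therefore not cheap. Each time belongs to at most two of these intervals, which proves (11).

Since $\lambda_{j+1}=\lambda_j^{76s}$, we have $J\sim\ln\ln T/\ln(76s)$, and $\ln(76s)\le8\ln s$. For large $T$, the second term in (11) is the smaller. The claim for $\mathcal C_s$ now follows from (6), and the claim for $\mathcal C$ follows from $\mathcal C_2\subseteq\mathcal C$.

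For $\mathcal A_K$, take $\Psi_1\equiv2\theta$ and $\Psi_2\equiv0$, with $\theta$ uniform on $[-1/4,1/4]$. The objectives are quadratic, the normalized programs lie in $\mathcal A_2$, and $\xi=\theta$. Choose a large $T_0$ and redefine $T_j=\lceil\exp(T_{j-1}^3)\rceil$. Let $S^j$ now be the event that $(T_{j-1},T_j]$ is cheap and $|\operatorname{med}_2(T_j)-\theta|\le4T_j^{-1/8}$.

Mute agent 1 after $T_{j-1}$. As in (7), for every $\theta$ the law of $y$ is dominated by the same sum of $M_{T_{j-1}}$ probability measures, one for each rounded sequence of agent 1. The median $\operatorname{med}_2(T_j)$ depends only on $y$. Integrating over $\theta$ bounds the muted probability of $S^j$ by

$$16\,M_{T_{j-1}}T_j^{-1/8}\le16\exp\bigl(T_{j-1}^2-T_{j-1}^3/8\bigr).$$

For large $T_0$, Lemma 5 gives $\tilde{\mathbb P}(S^j)\le1/4$.

Define $J$ and $J_0$ as before. With probability at least $1/2$, at least $J/4$ of the events $S^j$ with $J_0<j\le J$ fail. If $R(T)\le\frac12\sqrt{T_{J_0}}$, Lemma 4 shows that the corresponding disjoint intervals are not cheap, so (11) holds again. Since $T_j\le\exp\exp T_{j-1}$, we have $J\ge\frac12\ln^*T-O(1)$, and (6) gives the claim.

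For the last statement, reverse Fatou's lemma shows that, with probability at least $1/8$, the bound on $R(T)$ holds for infinitely many $T$. The same is then true for some fixed program. Since $\sum_{2\le k\le T}\omega(k)\sim H(T)\to\infty$, the bound on the limit superior follows. ■

### E. The Trade-off Between Privacy and Convergence

For comparison, we bound what can be done with the two types of mechanism used in [1]. The argument is a standard change of measure, and for $\delta=0$ it is a packing argument as in [24].

**Proposition 1.** On the quadratic family in the proof of Theorem 3, each of the following holds with probability tending to one as $T\to\infty$, whatever the agents' rules. Here $c>0$ is an absolute constant.

1. If the protocol is $(\epsilon,0)$-private, then $R(T)\ge c\,(B\ln T/\epsilon)^p$.
2. Let $p=2$. Suppose the cloud accesses the states only through $\Phi(x(k))+\sigma_0Z(k)$, where $\Phi$ is 1-Lipschitz and the $Z(k)$ are independent standard Gaussian vectors. Then $R(T)\ge c\,\sigma_0^2\ln T$.

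*Proof:* Let $\mathbb Q$ be the law obtained by feeding the cloud $(x_2(k),x_2(k))$ at all times. Under $\mathbb Q$, the messages are independent of $\theta$. For $S=\{R(T)\le D^p\}$ with $D^p\le\sqrt T/2$, Lemma 4 gives $\mathbb Q(S)\le16T^{-1/8}$.

In the first case, take $D=B\lfloor\ln T/(16\epsilon)\rfloor$. Stop the replacement before its distance from $x$ exceeds $D$, as in Lemma 5. Applying (2) repeatedly gives $\mathbb P(S)\le e^{\epsilon D/B}\,\mathbb Q(S)\le16T^{-1/16}$.

In the second case, append the noisy observations to the messages, and let $G=d\mathbb P/d\mathbb Q$ through time $T$. The standardized mean shifts $\mu_k$ are predictable and satisfy $\|\mu_k\|_2\le\mathcal E(x(k))/\sigma_0$. Also $\mathbb E_{\mathbb Q}[G^2\exp(-\sum_k\|\mu_k\|_2^2)]=1$. The Cauchy–Schwarz inequality gives $\mathbb P(S)^2\le e^{D^2/\sigma_0^2}\,\mathbb Q(S)$, which tends to zero for $D^2=\sigma_0^2\ln T/16$. ■

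With $\delta=0$, then, the error cannot be $o(1/k)$. With the Gaussian mechanism it cannot be $o(1/\sqrt k)$. Theorem 2 passes the first barrier for $p=1$ and the second for $p=2$. For instance, the ten-agent example of [1] has polynomial objectives and box constraints, so after normalization it lies in some $\mathcal A_K$. At the values of $\epsilon$ and $\delta$ used there, its cumulative squared error can be held to $O(\ln^*T)$.

These statements hold for fixed $\delta$ as $k\to\infty$. The gain over the rates in Proposition 1 appears only once $\ln k$ is large, and on $\mathcal C$ only once it is a large multiple of $\ln(1/\delta)$. Our constants are large and our codes are not computationally efficient, so we claim no improvement at practical horizons.

The protocols also show how little trajectory privacy says about the objectives. Perturbing their trajectories by at most $B$ leaves the messages unchanged, yet the states carry detailed information about the $f_i$. In [1], the cloud can already read $\nabla f_i$ from consecutive states whenever the projection is inactive. Algorithm 1 goes further by publishing answers to separation queries, and Algorithm 2 gives the cloud approximations of the $f_i$. They satisfy Definition 1, but not a strict reading of the informal requirement in [1] that objectives remain unshared. The lower bounds hold with or without that requirement.

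## VI. Conclusion

The optimal convergence rate under $(\epsilon,\delta)$-differential privacy of state trajectories was determined for convex, finitely smooth, and analytic objectives. For two scalar agents, the upper and lower bounds agree up to absolute constants in their dependence on time, smoothness, and the privacy parameters. A positive $\delta$ makes the cost of coordination proportional to the number of rounds, at order $(B\ln(1/\delta)/\epsilon)^p$ per round. The sharp dependence on dimension remains open, as does the best rate when the objectives must also be protected.
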